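# Homicidal Chauffeur Reach-Avoid Games: A Finite Safe Distance Suffices Exactly under Isaacs' Capture Condition, for Speed Ratios α ≥ 1.115

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Dubins-car pursuers that guard a planar region against a slower simple-motion evader. Let $\alpha$ be the speed ratio, $r$ the capture radius and $\kappa$ the minimum turning radius. Yan, Duan, Zou, He, Shi and Bullo proved that one pursuer guards a convex region if $\alpha>3$, the ratio $r/\kappa$ exceeds a bound larger than one, and the initial safe distance is large enough. We replace their parameter condition by Isaacs' capture condition $r/\kappa\ge\sqrt{1-\alpha^{-2}}+\alpha^{-1}\arcsin\alpha^{-1}-1$, for every $\alpha>1$. Under this condition, a safe distance above $48\kappa/(\alpha-1)$ guarantees capture outside any closed goal region. The strategy uses past positions of the evader, and the result extends to coalitions of any size. Conversely, if $\alpha\ge1.115$ and the condition fails, then an evader starting at least $\kappa/\alpha$ from a single pursuer can reach every point of the plane, so no safe distance suffices. We also show that the constant $48$ cannot be lowered below $\pi$, and that the best constant tends to $\pi$ when both $\alpha$ and $r/\kappa$ tend to infinity.

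*Key words:* Reach-avoid games; Homicidal Chauffeur; safe distance; parallel pursuit; Dubins car.

## 1 Introduction

*Problem motivation and description:* A faster pursuer with simple motion can confine an evader to a Cartesian oval determined by the initial positions. It wins whenever the distance from this oval to the goal region, called the safe distance, is positive. A Dubins car loses ground while turning and can be sidestepped at short range. We ask for which parameters a sufficiently large safe distance makes up for these two handicaps, and how large it must be.

*Literature review:* The classical Homicidal Chauffeur game has no goal region (Isaacs, 1965; Merz, 1971). Isaacs' barrier analysis leads to a capture condition that compares $r/\kappa$ with
$$\beta(\alpha)=\sqrt{1-\frac1{\alpha^2}}+\frac1\alpha\arcsin\frac1\alpha-1. \tag{1}$$
This function decreases from $\pi/2-1$ and behaves like $1/(2\alpha^2)$ for large $\alpha$. Recently, Patra et al. (2026) obtained capture with a continuous turn rate, under a condition that requires $r>\kappa$. A capture condition alone does not settle a reach-avoid game. The evader might be caught too late, or be kept from the goal without ever being caught.

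For simple-motion pursuers, the location of capture is well understood. Parallel pursuit confines the evader to its initial dominance region (Dutkevich & Petrosyan, 1972; Azamov & Samatov, 2011; Huang et al., 2025). Dorothy et al. (2024) give a position-feedback version for point capture, and Ivanov & Koshkin (2026) treat convex goals in discrete time.

For Dubins-car pursuers, Yan et al. (2024) considered a half-plane goal and determined when one particular interception strategy is feasible. The closest work is Yan et al. (2023), on smooth compact convex goals. Their Theorem 3 guarantees the win of one pursuer, for any initial heading, if
$$\alpha>3,\qquad \frac r\kappa>\mathrm{CM}_1(\alpha)=1+\frac{3\alpha^2+4\alpha-3}{(\alpha-1)^2(\alpha-3)}, \tag{2}$$
and the safe distance $\varrho$ satisfies
$$\varrho>\frac{2\pi r/(\alpha-1)}{r/\kappa-\mathrm{CM}_1(\alpha)}. \tag{3}$$
Their Theorem 4 treats two pursuers that both satisfy (2).

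*Contributions:* Let $\alpha_0\approx1.1142$ be the root of $\alpha\sin\alpha=1$ in $(1,\pi/2)$. We prove the following.

1. For every $\alpha>1$, conditions (2) and (3) can be replaced by $r/\kappa\ge\beta(\alpha)$ and $\varrho>48\kappa/(\alpha-1)$. The result covers all closed goal regions and any number of heterogeneous pursuers, and it gives capture in finite time (Theorem 1). The strategies use memory, but not the evader's current control input.
2. For $r/\kappa>1+1/\alpha$, Theorem 1 gives a second bound on the safe distance. It is smaller than (3) for all parameters satisfying (2).
3. If $\alpha\ge\alpha_0$ and $r/\kappa<\beta(\alpha)$, then one pursuer cannot protect even a single point from an evader that starts at least $\kappa/\alpha$ away from it (Theorem 2).
4. Hence, for one pursuer and $\alpha\ge\alpha_0$, a finite safe distance suffices if and only if $r/\kappa\ge\beta(\alpha)$. The least such distance lies between $\pi\kappa/(\alpha-1)$ and $48\kappa/(\alpha-1)$ (Theorem 3). For $1<\alpha<\alpha_0$ we only locate the threshold on $r/\kappa$ between $0.440$ and $0.571$.

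*Paper organization:* Section 2 states the problem. Section 3 constructs strategies for one pursuer, and Section 4 combines them for coalitions. Section 5 proves the converse results. Section 6 compares the bounds numerically, and Section 7 concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit disk. We write $e_\varphi=(\cos\varphi,\sin\varphi)$, and $Q_\varphi$ is the counterclockwise rotation by $\varphi$ about the origin. The set-valued sign function $\mathrm{Sgn}$ takes the value $[-1,1]$ at zero.

## 2 Problem Statement

### 2.1 Homicidal Chauffeur reach-avoid games

A finite coalition of pursuers $P_i$, $i\in c$, plays against an evader $E$ in $\mathbb R^2$. The dynamics are
$$\dot x_{P_i}=v_{P_i}e_{\theta_i},\qquad \dot\theta_i=v_{P_i}u_i/\kappa_i,\qquad \dot x_E=v_Eu_E,$$
with measurable controls $u_i\in[-1,1]$ and $u_E\in\mathbb B$. We assume $\alpha_i=v_{P_i}/v_E>1$. Capture occurs as soon as $\|x_E-x_{P_i}\|\le r_i$ for some $i$, where $r_i>0$. The evader tries to reach a nonempty closed set $\Omega_{\rm goal}$ before capture.

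A state $X$ consists of all positions and headings, and $X^t$ is the state reached from $X$ at time $t$. Initial positions carry the superscript $0$. The evader is not captured initially.

### 2.2 Information structure

Pursuit strategies are nonanticipative: two evader controls that agree up to time $t$ receive responses that agree up to time $t$. The converse results hold against all such strategies.

The strategies constructed below use less information. Each pursuer needs only its own state and the present and past positions of $E$. It needs no knowledge of the goal region or of the other pursuers. By comparison, the strategies of Yan et al. (2023) are memoryless but use the current value of $u_E$.

### 2.3 Enclosure regions and the critical safe distance

The following notions are those of Yan et al. (2023), specialized to their positional pursuit enclosure function.

**Definition 1** (Safe distance and ERP winning). Let
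$$f_i(x,X)=\|x-x_{P_i}\|-\alpha_i\|x-x_E\|-r_i .$$
The *enclosure region* is $\mathbb E(X)=\{x: f_i(x,X)\ge0\text{ for all }i\in c\}$. It is compact and contains $x_E$. The *safe distance* $\varrho(X)$ is the distance between $\mathbb E(X)$ and $\Omega_{\rm goal}$. A state $X$ is *enclosure region pursuit (ERP) winning* if some pursuit strategy keeps $\varrho(X^t)>0$ at all times before capture, for every evader control.

**Definition 2** (Critical safe distance). For one pursuer, $\varrho^*(\alpha,r,\kappa)$ is the infimum of all $\varepsilon\ge0$ such that, for every compact convex goal region, every state with $\varrho(X)>\varepsilon$ is ERP winning. We set $\varrho^*=\infty$ if there is no such $\varepsilon$.

## 3 Strategies for One Pursuer

### 3.1 Normalization and heading alignment

In this section and in the proofs of Section 5, we drop the index $i$ and choose units in which $v_P=\kappa=1$. The capture radius is then $\ell=r/\kappa$, and the evader's velocity $v$ satisfies $\|v\|\le\gamma=1/\alpha$.

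Write $x_E-x_P=d\,e_{\theta+\psi}$, where $d$ is the range and $\psi$ is the bearing. Then
$$\dot d=v_\parallel-\cos\psi,\qquad \dot\psi=-u+\frac{\sin\psi+v_\perp}{d},\qquad v_\parallel^2+v_\perp^2\le\gamma^2. \tag{4}$$
We also use the function
$$q(s)=\gamma s-1+\cos s,\qquad \max_{0\le s\le\pi/2}q(s)=q(\arcsin\gamma)=\beta(\alpha). \tag{5}$$

The first lemma is the angle-chasing estimate of Yan et al. (2023), applied to the line of sight.

**Lemma 1** (Heading alignment). *Let $R>1+\gamma$ and $d(0)>R$. By turning at full rate towards $E$, the pursuer achieves $\psi=0$ or $d=R$ within time $\tau_R=\pi R/(R-1-\gamma)$.*

*Proof.* By symmetry, let $\psi(0)\in[0,\pi]$ and $u=1$. While $d\ge R$, (4) gives $\dot\psi\le-1+(1+\gamma)/R$. ∎

### 3.2 Long-range approach

The pursuer will follow an auxiliary simple-motion point, that is, a guide in the sense of Krasovskii & Subbotin (1988). The guide performs parallel pursuit, written with a resolving function (Chikrii, 1997). Its direction may jump, so a car cannot copy its path. We therefore average this path with a sine kernel, which produces a feasible heading for every $\alpha>1$.

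For $R>1+\gamma$, define
$$L_\alpha(R)=\pi\,\frac{R+1+\gamma}{R-1-\gamma}+4\gamma=2\tau_R-\pi+4\gamma. \tag{6}$$

**Lemma 2** (Approach). *Let $R>1+\gamma$ and $d(0)>R$. The pursuer has a strategy that reduces $d$ to $R$ in finite time, such that every position $x$ of $E$ up to that time satisfies*
$$\alpha\|x-x_E^0\|\le\max\{\|x-x_P^0\|-R,\,0\}+L_\alpha(R). \tag{7}$$

*Proof.* We first align the heading, then construct the guide and show that the car can track it, and finally account for the ground lost.

*Step 1: the initial turn.* The pursuer turns as in Lemma 1 for a time $\tau\le\tau_R$. During the turn, $\alpha\|x-x_E^0\|\le\tau_R\le L_\alpha(R)$, so (7) holds. If $d=R$ at the end of the turn, we are done.

Otherwise, restart the clock and take coordinates in which $P$ is at the origin with heading zero. The evader is then at $\bar x=(\bar d,0)$ with $\bar d>R$. We keep the symbols $x_P^0$ and $x_E^0$ for the positions before the turn, so
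$$x_P^0=(-\sin\tau,\ \pm(1-\cos\tau)),\qquad \alpha\|\bar x-x_E^0\|\le\tau. \tag{8}$$

*Step 2: the guide.* Put $m=\pi\gamma/2$, $\bar R=R-m>0$, $g^0=(m,0)$ and $z=\bar x-g^0$. The vector $z$ points along $e_0$, and $\|z\|>\bar R$. Consider
$$\mathbb O=\{x:\|x-g^0\|\ge\alpha\|x-\bar x\|+\bar R\}.$$
This set contains $\bar x$. It is convex, being a superlevel set of the concave function $\|x-g^0\|^2-\alpha^2\|x-\bar x\|^2-2\alpha\bar R\|x-\bar x\|$.

If $x\in\mathbb O$, then $\|x-\bar x\|\le\gamma\|x-g^0\|$, so the angle between $x-g^0$ and $z$ is at most $\arcsin\gamma$. Thus the unit vector $w=(w_1,w_2)$ from $g^0$ towards $x$ satisfies
$$|w_2|\le\gamma,\qquad w_1=\sqrt{1-w_2^2}. \tag{9}$$

For $\|v\|\le\gamma$, the equation $\|z+Tv\|=T+\bar R$ has a unique positive root $T(v)$, which is continuous in $v$. Let $w(v)=(z+T(v)v)/(T(v)+\bar R)$. The point $\bar x+T(v)v$ lies in $\mathbb O$, so $w(v)$ satisfies (9).

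Define the guide $g=(g_1,g_2)$ by $g(0)=g^0$, with $\dot g(t)=w(v(t))$ for $t\ge0$ and $\dot g=e_0$ for $t<0$. The function $\lambda(t)=\int_0^tds/T(v(s))$ reaches $1$ at a finite time $t_f$. For $t\le t_f$,
$$x_E(t)=(1-\lambda(t))\,\bar x+\int_0^t(\bar x+Tv)\,d\lambda\ \in\mathbb O, \tag{10}$$
$$x_E(t)-g(t)=(1-\lambda(t))\,z+\bar R\int_0^tw\,d\lambda . \tag{11}$$
Here (10) uses the convexity of $\mathbb O$, and (11) uses $z+T(v-w)=\bar Rw$.

*Step 3: tracking.* The function $k(s)=\frac\alpha2\sin(\alpha s)$ on $[0,\pi\gamma]$ is a probability density with mean $m$. Set
$$\bar g(t)=\int_0^{\pi\gamma}k(s)g(t-s)\,ds,\qquad a(t)=\int_0^{\pi\gamma}k(s)\dot g_2(t-s)\,ds .$$
Then $\bar g(0)=0$, $a(0)=0$ and $\|g-\bar g\|\le m$. Since $k$ vanishes at both endpoints, $\dot a(t)=\int_0^{\pi\gamma}k'(s)\dot g_2(t-s)\,ds$. By (9), for every angle $\varphi$,
$$\gamma\dot a\cos\varphi+a\sin\varphi=\frac\alpha2\int_0^{\pi\gamma}\cos(\alpha s-\varphi)\,\dot g_2(t-s)\,ds\le\frac\gamma2\int_0^\pi|\cos(s-\varphi)|\,ds=\gamma .$$
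Hence $\gamma^2\dot a^2+a^2\le\gamma^2$, which gives $|a|\le\gamma$ and $\dot a^2\le1-a^2$. The control
$$u=\dot a/\sqrt{1-a^2}$$
is therefore admissible, and it produces the heading $\theta=\arcsin a$. It is determined by the past motion of $E$.

Under this control, $x_P$ and $\bar g$ have the same second coordinate. For the first coordinate, Jensen's inequality and (9) give
$$\cos\theta=\sqrt{1-a^2}\ge\int_0^{\pi\gamma}k(s)\dot g_1(t-s)\,ds .$$
Thus $x_P=\bar g+\nu e_0$, where $\nu\ge0$ is continuous and $\nu(0)=0$. By (11),
$$d(t)\le\big|(1-\lambda(t))\|z\|-\nu(t)\big|+\bar R+m .$$
The expression inside the absolute value is positive at $0$ and nonpositive at $t_f$. It vanishes at some time in between, so $d$ reaches $R$ by time $t_f$.

*Step 4: the loss.* Let $x\in\mathbb O$, with $w$ as in (9). By (8),
$$\|x-g^0\|=(x-x_P^0)\cdot w-(g^0-x_P^0)\cdot w\le\|x-x_P^0\|-(m+\sin\tau)w_1+2\gamma .$$
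Therefore
$$\begin{aligned}\alpha\|x-x_E^0\|&\le\tau+\|x-g^0\|-\bar R\\&\le\|x-x_P^0\|-R+(\tau-w_1\sin\tau)+m(1-w_1)+2\gamma .\end{aligned}$$
We have $\tau-w_1\sin\tau\le\max\{\pi,2\tau-\pi\}\le2\tau_R-\pi$ and $m(1-w_1)\le2\gamma$. Together with (10), this proves (7). ∎

### 3.3 Short-range capture

Capture above the threshold (1), including the idea of first driving away to make room for a turn, goes back to Isaacs (1965). We give a direct proof because we need a time bound that is uniform in $\ell$ and includes the case $\ell=\beta(\alpha)$.

**Lemma 3** (Capture from an aligned state). *Let $\ell\ge\beta(\alpha)$ and $\psi(0)=0$. The feedback $u\in\mathrm{Sgn}(\psi)$ captures $E$ within time $(d(0)+\pi/2-1)/(1-\gamma)$.*

*Proof.* Solutions are understood in the sense of Filippov (1988), and they exist because $\mathrm{Sgn}$ is upper semicontinuous with compact convex values. Fix the evader's path and use the variables $(x_P,\psi)$. For $d\ge\ell$, the dynamics are locally Lipschitz apart from the term $-\mathrm{Sgn}(\psi)$ in $\dot\psi$, which is nonincreasing in $\psi$. Gronwall's inequality gives forward uniqueness, so the feedback defines a nonanticipative strategy.

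Let $s(t)$ be the amount of time in $[0,t]$ during which $\psi\ne0$. Put
$$\varphi=|\psi|+s,\qquad A=d\sin\varphi .$$
Let $t_c$ be the first time at which $d=\ell$ or $\varphi=\pi/2$, and consider $t<t_c$.

Almost everywhere on $\{\psi\ne0\}$, we have $\dot s=1$ and $\dot\varphi=(\sin|\psi|\pm v_\perp)/d$. By (4) and $|\psi|+s<\pi/2$,
$$\dot A=v_\parallel\sin\varphi\pm v_\perp\cos\varphi-\sin s\le\gamma-\sin s,\qquad \dot d\le\gamma-\sin s .$$
Almost everywhere on $\{\psi=0\}$, we have $\dot s=\dot\varphi=0$ and $\dot d\le\gamma-1$, so $\dot A\le0$. Integrating and using (5), we obtain
$$A\le q(s)\le\beta(\alpha),\qquad d\le d(0)-(1-\gamma)t+\int_0^{\pi/2}(1-\sin s')\,ds' .$$
The second inequality bounds $t_c$ as claimed. If $\varphi(t_c)=\pi/2$, the first gives $d(t_c)=A(t_c)\le\ell$. So capture occurs at $t_c$ in both cases. ∎

**Lemma 4** (Capture from any heading). *Let $\ell\ge\beta(\alpha)$. The pursuer can capture $E$ within time $22/(1-\gamma)$ if $d(0)=13$, and within time $48/(1-\gamma)$ if $d(0)\le13$.*

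*Proof.* Let $d(0)=13$, and let $P$ turn at full rate towards $E$. It stays on a unit circle, so $4<11-2\pi\le d(t)\le15+\gamma t$ for $t\le2\pi$. Unless capture occurs earlier, Lemma 1 with $R=4$ gives $\psi=0$ at some time $\tau\le2\pi$. By Lemma 3, the total time is at most
$$\tau+\frac{15+\gamma\tau+\pi/2-1}{1-\gamma}\le\frac{14+5\pi/2}{1-\gamma}<\frac{22}{1-\gamma}.$$
If $d(0)<13$, then $P$ first drives straight until $d=13$. Since $d(t)\ge(1-\gamma)t-13$, this takes at most $26/(1-\gamma)$. ∎

## 4 ERP Winning Conditions for Pursuit Coalitions

We now return to the original units.

**Theorem 1** (ERP winning parameters, states and strategies). *Consider a coalition with $\alpha_i>1$ for all $i\in c$. Define $\varepsilon$ in either of the following cases:*

1. *if $r_i/\kappa_i\ge\beta(\alpha_i)$ for all $i\in c$, let*
$$\varepsilon=\max_{i\in c}\frac{48\,\kappa_i}{\alpha_i-1};$$
2. *if $r_i/\kappa_i>1+1/\alpha_i$ for all $i\in c$, let*
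$$\varepsilon=\max_{i\in c}\frac{\kappa_i\,L_{\alpha_i}(r_i/\kappa_i)}{\alpha_i-1}.$$

*From every state $X$, the pursuers have strategies that capture $E$ in finite time and keep it in $K=\mathbb E(X)+\varepsilon\mathbb B$ up to and including the capture time. Moreover, $\mathbb E(X^t)\subset K$ before capture. In particular, for every closed goal region, each state with $\varrho(X)>\varepsilon$ is ERP winning, and capture occurs outside the goal region.*

*Proof.* We first convert the inequalities (7) for the individual pursuers into a distance bound for the coalition. We then confine the evader, and finally its enclosure regions.

*Step 1: a distance bound.* Let $R_i\ge r_i/\kappa_i$ with $R_i>1+1/\alpha_i$, and write $L_i=L_{\alpha_i}(R_i)$. Suppose that a point $x$ satisfies
$$\alpha_i\|x-x_E^0\|\le\max\{\|x-x_{P_i}^0\|-\kappa_iR_i,\,0\}+\kappa_iL_i\quad\text{for all }i\in c. \tag{12}$$
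We claim that $x$ is within distance $\eta=\max_i\kappa_iL_i/(\alpha_i-1)$ of $\mathbb E(X)$.

This is clear if $\|x-x_E^0\|\le\eta$. Otherwise, the left side of (12) exceeds $\kappa_iL_i$, so the maximum equals its first entry and $f_i(x,X)\ge-\kappa_iL_i$. Move $x$ a distance $\eta$ towards $x_E^0$, and call the result $x'$. For every $i$,
$$f_i(x',X)\ge f_i(x,X)+(\alpha_i-1)\eta\ge0 .$$
Thus $x'\in\mathbb E(X)$, which proves the claim.

*Step 2: confining the evader.* In case (2), each pursuer applies Lemma 2 with $R_i=r_i/\kappa_i$. Capture occurs in finite time, and (12) holds until then. Step 1 gives $x_E\in K$.

In case (1), put $\mu=\max_i\kappa_i/(\alpha_i-1)$ and $R_i=\max\{r_i/\kappa_i,13\}$. A pursuer that starts within $13\kappa_i$ of $E$ applies Lemma 4. Every other pursuer applies Lemma 2 until its range is $\kappa_iR_i$, and then applies Lemma 4 if $E$ is still free.

In a normalized time $C/(1-1/\alpha_i)$, the evader travels at most $C\kappa_i/(\alpha_i-1)\le C\mu$. So if some pursuer starts within $13\kappa_i$, then $E$ is captured before it has travelled more than $48\mu$.

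Otherwise, (12) holds until the first time at which some range equals $\kappa_iR_i$. Since $L_i\le15\pi/11+4<9$, the evader stays within $9\mu$ of $\mathbb E(X)$ until then. At that time it is either captured or at range $13\kappa_i$, and in the latter case it travels at most $22\mu$ more. Again $x_E\in K$ throughout.

*Step 3: confining the enclosure regions.* Let $t$ precede capture and let $x\in\mathbb E(X^t)$. Change the evader's control after time $t$ so that it runs straight to $x$ at full speed. By nonanticipativity, the play up to $t$ is unchanged.

Let $D=\|x-x_E(t)\|$. When $E$ has covered a distance $s<D$, its distance from $P_i$ is at least
$$\|x-x_{P_i}(t)\|-\alpha_is-(D-s)\ge r_i+(\alpha_i-1)(D-s)>r_i .$$
So $E$ is not captured before it reaches $x$, and Step 2 gives $x\in K$. Hence $\mathbb E(X^t)\subset K$ and $\varrho(X^t)\ge\varrho(X)-\varepsilon$. ∎

**Remark 1.** Suppose that (2) holds. Then $\mathrm{CM}_1(\alpha)>1+\gamma$ and $4\gamma<\pi$, so by (6),
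$$L_\alpha(\ell)=\frac{2\pi\ell}{\ell-1-\gamma}-\pi+4\gamma<\frac{2\pi\ell}{\ell-\mathrm{CM}_1(\alpha)} .$$
Thus case (2) of Theorem 1 requires a strictly smaller safe distance than (3). The same holds for Theorem 4 of Yan et al. (2023) when the two pursuers have equal speeds, since its bound is then the larger of the two bounds (3). Their Lemma 3, which allows small safe distances for one particular initial heading, is complementary to Theorem 1.

## 5 Evasion Winning Conditions

The classical sidestep lets the evader survive one pass of the pursuer, but it also displaces the evader. Repeated passes could conceivably drive the evader away from the goal. We exclude this by showing that the evader can undo the displacement before the next pass.

### 5.1 Reachable positions of the pursuer

Let $P$ start at the origin with heading zero. A full-rate left turn follows the path
$$h(t)=(\sin t,\ 1-\cos t)=2\sin(t/2)\,e_{t/2}.$$
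The next lemma reduces safety against all pursuer controls to a comparison with $h$. Its first part is the classical Schur chord bound.

**Lemma 5** (Clearance). *For every pursuer control, the following hold.*

1. *$\|x_P(t)\|\ge2\sin(t/2)$ for $0\le t\le2\pi$.*
2. *Let $0<t<\pi$ and $y=h(t)+\delta e_{t+\chi}$, where $\delta\ge0$ and $0\le\chi\le\pi-t/2$. If the first coordinate of $y$ is nonnegative, then $\|Q_\psi y-x_P(t)\|\ge\delta$ for all $\psi\in[0,\pi]$.*

*Proof.* Write $p=x_P(t)$. Part (1) follows from
$$p\cdot e_{\theta(t/2)}\ge\int_0^t\cos(s-t/2)\,ds=2\sin(t/2).$$

For part (2), let $\omega\in[t,\pi]$. Since $|\theta(s)|\le s$, we have $\cos(\omega-\theta(s))\le\cos(\omega-s)$ for $s\le t$. Hence
$$p\cdot e_\omega\le h(t)\cdot e_\omega . \tag{13}$$
The mirror image of $p$ in the first axis is also reachable. Applying (13) to both points with $\omega=(t+\pi)/2$ shows that $p$ has a polar angle $a$ with $|a|\le t/2$. Let $p^+$ be whichever of the two points has polar angle $|a|$.

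The assumptions give $y$ a polar angle $b\in[t/2,\pi/2]$. The polar angle of $Q_\psi y$ then lies in $[b,2\pi-b]$, so the angle between $Q_\psi y$ and $p$ is at least $b-|a|$. Consequently $\|Q_\psi y-p\|\ge\|y-p^+\|$.

If $t+\chi\le\pi$, then (13) gives $(y-p^+)\cdot e_{t+\chi}\ge\delta$. Otherwise $\pi/2<t/2+\chi\le\pi$, so $y\cdot e_{t/2}\le\|h(t)\|\le\|p\|$. Since $|a|\le t/2\le b$, it follows that
$$\|y-p^+\|\ge\big\|y-\|p\|e_{t/2}\big\|\ge\|y-h(t)\|=\delta .\qquad∎$$

### 5.2 Sidestep and return

The maneuver below begins with Isaacs' sidestep. It continues with a motion at constant distance from $h(t)$, as in the safe-contact motions of the classical game (Merz, 1971).

**Lemma 6** (Return maneuver). *Let $\alpha\ge\alpha_0$ and $d(0)=\gamma$. Let $x^\star$ be any point within $\gamma/50$ of $x_E^0$. There is an open-loop evader control on $[0,4]$ such that, for every pursuer control,*
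$$d(t)\ge\beta(\alpha)\ \text{ on }[0,4],\qquad x_E(4)=x^\star,\qquad d(4)>\gamma .$$

*Proof.* The maneuver has four legs: a sidestep, a motion around $h(t)$, a pause, and a straight return. Write $\beta=\beta(\alpha)$, $t_1=\arcsin\gamma$ and $c_1=\cos t_1$. The assumption $\alpha\ge\alpha_0$ is equivalent to $\gamma t_1\le1$. It gives
$$\beta\le c_1,\qquad \beta\le\beta(\alpha_0)=\cos\alpha_0<0.45,\qquad \gamma<0.9,\qquad t_1<1.12 .$$
Also $\beta=\int_0^\gamma\arcsin s\,ds\le\gamma t_1/2<\gamma$.

Use the coordinates of Section 5.1. After a reflection, $x_E^0=\gamma e_\psi$ with $\psi\in[0,\pi]$. On the first three legs we take $x_E(t)=Q_\psi y(t)$, where $y$ is defined below.

*Leg 1: $0\le t\le t_1$.* Let $y(t)=(\gamma,\gamma t)$. Both coordinates of $y-h=(\gamma-\sin t,\ q(t))$ are nonnegative, and
$$\frac{d}{dt}\|y-h\|^2=-2(\gamma-\sin t)(1-\gamma t)\le0,$$
$$\frac{d}{dt}\big[(y-h)\cdot e_{t+\pi/2}\big]=(1-\gamma t)\sin t\ge0 .$$
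The bracket vanishes at $t=0$, and $y-h=\beta e_{\pi/2}$ at $t=t_1$. Hence $y=h+\delta e_{t+\chi}$ with $\delta\ge\beta$ and $\chi\in[0,\pi/2]$. Lemma 5(2) gives $d\ge\beta$.

*Leg 2: $t_1\le t\le t_2$.* Let $y=h(t)+\beta e_{t+\chi}$, where $\chi$ increases from $\pi/2-t_1$ to $\pi/2$ according to
$$\frac{dt}{d\chi}=\frac{\beta}{\sin\chi+\sigma-\beta},\qquad \sigma=\sqrt{\gamma^2-\cos^2\chi}=\sqrt{\sin^2\chi-c_1^2}.$$
The components of $\dot y$ along $e_{t+\chi}$ and $e_{t+\chi+\pi/2}$ are $\cos\chi$ and $\beta(1+\dot\chi)-\sin\chi=\sigma$. So the speed is $\gamma$.

We next bound the final time $t_2$. Since $\beta\le c_1$,
$$\frac{dt}{d\chi}\le\frac{c_1}{\sin\chi+\sigma-c_1}=\frac12\Big(\frac{\sin\chi+c_1}{\sigma}-1\Big).$$
The substitution $\cos\chi=\gamma\cos\varphi$ gives
$$t_2-t_1\le\frac12\Big(\frac\pi2-t_1+c_1\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-\gamma^2\cos^2\varphi}}\Big).$$
As $\int_0^{\pi/2}(1-\gamma^2\cos^2\varphi)^{-1}d\varphi=\pi/(2c_1)$, the Cauchy–Schwarz inequality bounds the last integral by $\pi/(2\sqrt{c_1})$. Thus
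$$t_2\le\frac{t_1}2+\frac\pi4\big(1+\sqrt{\cos t_1}\big)<1.87 . \tag{14}$$
For the last inequality, the middle expression is concave in $t_1$, so it lies below its tangent at $\pi/3$. There its value is less than $1.865$ and its slope is in $(0,0.02)$, while $t_1<1.12$.

The first coordinate of $y$ is $\sin t+\beta\cos(t+\chi)$. It is at least $(1-\beta)\sin t$ for $t\le\pi/2$, and at least $\sin t-\beta>0$ for $\pi/2<t<1.87$. Lemma 5(2) again gives $d\ge\beta$.

*Leg 3: $t_2\le t\le2.1$.* The evader rests, with
$$y=\bar y=\big((1-\beta)\sin t_2,\ 1-(1-\beta)\cos t_2\big).$$
The disk of radius $\beta$ about $\bar y$ lies in the unit disk about $(0,1)$, whose boundary is traced by $h$. Let $b\in(0,\pi/2)$ be the polar angle of $\bar y$.

If $t/2\le b$, then $\bar y$ lies to the left of both the tangent at $h(t)$ and the chord from the origin to $h(t)$. So $\bar y=h(t)+\delta e_{t+\chi}$ with $\delta\ge\beta$ and $0\le\chi\le\pi-t/2$, and Lemma 5(2) applies. If $t/2>b$, then $\|\bar y\|+\beta\le2\sin b\le2\sin(t/2)$, and Lemma 5(1) applies. In both cases $d\ge\beta$.

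*Leg 4: $2.1\le t\le4$.* The evader moves to $x^\star$ with constant velocity. By (14), the distance is at most $\gamma t_2+\gamma/50<1.9\gamma$, so the speed is admissible. By Lemma 5(1),
$$d(t)\ge F(t):=2\sin(t/2)-\|x_E(t)\| .$$
The function $F$ is concave on $[2.1,4]$, so it suffices to check the endpoints.

Put $a=1-\beta>0.55$. By (14), $\cos t_2>-0.3$, and therefore
$$\|\bar y\|+\beta\le\sqrt{1+0.6a+a^2}+1-a<1.73<2\sin1.05 .$$
Here the expression in $a$ is decreasing, and we evaluated it at $a=0.55$. So $F(2.1)>\beta$. Finally, $2\sin2>1.818>2.02\gamma$, so $F(4)\ge2\sin2-1.02\gamma>\gamma>\beta$. ∎

**Theorem 2** (Evasion winning parameters and states). *Consider one pursuer with $\alpha\ge\alpha_0$ and $r/\kappa<\beta(\alpha)$. From every state with $\|x_E-x_P\|\ge\kappa/\alpha$, the evader can reach any prescribed point in finite time without being captured. Hence no such state is ERP winning, for any goal region.*

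*Proof.* While $d>\gamma$, the evader runs straight towards the prescribed point. This is safe because $\gamma>\beta(\alpha)>\ell$.

Whenever $d=\gamma$, it performs the maneuver of Lemma 6. It chooses $x^\star$ to be $\gamma/50$ closer to the prescribed point, or equal to that point if it is within $\gamma/50$. During the maneuver $d\ge\beta(\alpha)>\ell$, and afterwards $d>\gamma$ again.

Each maneuver lasts four time units and either ends at the prescribed point or gains $\gamma/50$. So the point is reached after finitely many stages. Each stage is open-loop and is selected from the state at its start. The construction therefore defines an evader control against every nonanticipative pursuit strategy. ∎

### 5.3 The critical safe distance

**Theorem 3** (Exact parameter threshold). *For one pursuer with $\alpha>1$, the following hold.*

1. *If $r/\kappa\ge\beta(\alpha)$, then*
$$\frac{\pi\kappa}{\alpha-1}\le\varrho^*\le\frac{48\kappa}{\alpha-1}.$$
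2. *If $\alpha\ge\alpha_0$, then $\varrho^*<\infty$ if and only if $r/\kappa\ge\beta(\alpha)$.*
3. *The ratio $(\alpha-1)\varrho^*/\kappa$ tends to $\pi$ when both $\alpha$ and $r/\kappa$ tend to infinity.*

*Proof.* We first prove the lower bound, which holds for all parameters. Place $E$ directly behind $P$ at a range $d_0>\ell$. By the triangle inequality, $\mathbb E(X)$ lies within $D=(d_0-\ell)/(\alpha-1)$ of $x_E^0$.

Let $E$ run at full speed in the direction opposite to the pursuer's initial heading. The pursuer's displacement in this direction is at most
$$\int_0^t-\cos(\min\{s,\pi\})\,ds\le\max\{t-\pi,0\}.$$
Hence $d(t)>\ell$ for $t<(d_0-\ell+\pi)/(1-\gamma)$. So $E$ covers any distance less than $D+\pi/(\alpha-1)$ without being captured.

For $0<\varepsilon<\pi/(\alpha-1)$, take as goal region a disk centered on the evader's ray, with its nearest point at distance $D+\varepsilon$ from $x_E^0$. Then $\varrho(X)\ge\varepsilon$, and yet $E$ reaches the goal. Thus $\varrho^*\ge\pi\kappa/(\alpha-1)$ in the original units.

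The upper bound in (1) is Theorem 1(1). Part (2) follows from (1) and Theorem 2, since moving a goal disk away from a fixed state makes the safe distance arbitrarily large. Part (3) follows from the lower bound, Theorem 1(2) and (6). ∎

**Remark 2.** For $1<\alpha<\alpha_0$, the evader can limit its speed to $v_P/\alpha_0$. Theorem 2 then gives $\varrho^*=\infty$ for $r/\kappa<\beta(\alpha_0)\approx0.4409$. Theorem 1 gives $\varrho^*<\infty$ for $r/\kappa\ge\beta(\alpha)$, and $\beta(\alpha)<\pi/2-1\approx0.5708$. We do not decide the cases $\beta(\alpha_0)\le r/\kappa<\beta(\alpha)$.

## 6 Numerical Comparison

Table 1 evaluates the bounds for the parameters of the first two examples of Yan et al. (2023). The entries are rounded values of the formulas above.

*Table 1. Parameter and safe-distance requirements.*

| | One pursuer: $\alpha=5$, $r=7.31$, $\kappa=1.5$ | Two identical pursuers: $\alpha=4$, $r=17.56$, $\kappa=2$ |
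|---|---|---|
| Bound on $r/\kappa$ in (2) | 3.875 | 7.778 |
| Bound on $r/\kappa$ in Theorem 1(1) | 0.0201 | 0.0314 |
| Safe distance in Yan et al. (2023) | 11.50 | 36.70 |
| Safe distance in Theorem 1(2) | 2.25 | 3.46 |

In the first example, (2) requires $r>5.81$. By Theorem 1(1), $r=0.031$ is enough once the safe distance exceeds $18$. By Theorem 2, no safe distance is enough for $r=0.030$.

## 7 Conclusion

For every speed ratio above one, Isaacs' capture condition lets Dubins-car pursuers capture the evader within $48\max_i\kappa_i/(\alpha_i-1)$ of its initial enclosure region, regardless of the initial ranges and headings. For one pursuer and $\alpha\ge\alpha_0$, this condition is also necessary for any safe distance to guarantee the win. At the threshold, the critical safe distance therefore jumps from infinity to a value of order $\kappa/(\alpha-1)$. The exact threshold for $1<\alpha<\alpha_0$ and the exact value of $\varrho^*$ are not determined here.
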